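# Tight Regret Bounds for Confidence Set Inflation in LQ Adaptive Control Under Database Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database attack alters the stored states from which an adaptive controller learns. The known defense keeps the optimistic least squares algorithm of Abbasi-Yadkori and Szepesvári and enlarges its confidence ellipsoid. We determine how much this defense can achieve. Suppose that, over a horizon $T$, up to $N$ stored states are each altered once by at most $\Lambda$, and let $\Gamma=N\Lambda(1+\Lambda)\le T$. We assume Gaussian noise and a compact convex set of controllable plants with invertible state matrices and contractive optimal closed loops. For every interior plant we construct an attack that forces regret $\Omega(\sqrt T+\Gamma^{2/3}T^{1/3})$. The bound holds for every rule that chooses the radius between $1$ and a small multiple of $T$, even a rule that knows the plant. For some parameter sets the upper limit is not needed. Conversely, if the estimate is projected onto the parameter set, radius $\beta$ gives regret $\tilde O(\sqrt{\beta T}+\Gamma^2/\beta)$, whether or not the ellipsoid contains the plant. The best $\beta$ matches the lower bound up to logarithms, and in general neither term can be improved beyond logarithms.

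## 1 Introduction

A learning-based controller depends on its records as much as on its sensors. When the records are kept in remote storage, an intruder who never touches the plant can still change the model that the controller uses. Abbaszadeh Chekan and Langbort [1] called this a database attack and studied it for the linear quadratic (LQ) regulator. They kept the optimistic algorithm of [2], enlarged its confidence ellipsoid, and stated the regret bound
$$O\big((\Lambda\sqrt N)^p\sqrt T\big),\qquad p<2+2(n+m+1).$$
Here $N$ stored states are altered by at most $\Lambda$ each, and the plant has $n$ states and $m$ inputs.

Enlarging the ellipsoid has two opposite effects. It makes the controller explore more, which dilutes the false data. But the exploration must be paid for, even if no attack occurs. We find the best compromise, in a setting with the following features.

- We consider the algorithm of [1,2] with an arbitrary rule for the radius $\beta_t$. The ellipsoid is centered at the least squares estimate or at its projection onto the parameter set. Our lower bounds concern this family of controllers, not all controllers.
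- The attacker changes stored states only. It can change each one once, as soon as that state is no longer the current one.
- The noise is Gaussian. The parameter set is compact and convex, and consists of controllable plants with invertible state matrix and contractive optimal closed loop. No stabilizing gain is given.

The strength of an attack turns out to be measured by $\Gamma=N\Lambda(1+\Lambda)$. For $\Gamma\le T$ we prove the following.

1. For every interior plant, a single attack forces regret $\Omega(\sqrt T+\Gamma^{2/3}T^{1/3})$ on all rules with $1\le\beta_t\le c_0T$. Under a geometric condition on the parameter set, this holds for all $\beta_t\ge1$ (Theorem 6).
2. With projection, radius $\beta\in[1,T]$ gives regret $\tilde O(\sqrt{\beta T}+\Gamma^2/\beta)$ (Theorem 10). The choice $\beta=\max\{1,(\Gamma^4/T)^{1/3}\}$ meets the lower bound up to logarithms. Both terms are necessary in general (Theorems 6 and 13).
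3. On interior plants, and for $\Lambda^2N$ below a small multiple of $T$, the radius of [1] costs $\Omega(\Lambda\sqrt{NT})$ without any attack. With projection and $\Lambda\ge1$, this is its worst-case regret up to logarithms. For $\Lambda=T^{-1/2}$ and $N=T$, it can be driven to regret $\Omega(T^{2/3})$, although $\Lambda\sqrt N=1$ (Corollary 12).

To our knowledge, [1] contains the only earlier regret bound for this attack model. Offline poisoning of data-driven control is studied in [11–13]. In particular, Russo [12] relates the damage done to least squares to a lack of excitation. Enlarged confidence sets are also used for corrupted linear bandits [8,9], where reweighting the regression gives better bounds [10].

Our proofs build on several known ideas. Polderman [5] described the parameter directions that a fixed feedback hides, and Simchowitz and Foster [4] used them for the attack-free $\sqrt T$ lower bound. Our attack pushes the estimate along one of these directions. It exploits the classical sensitivity of ill-conditioned least squares to perturbations aligned with the residual [14]. For uncorrupted linear bandits on curved action sets, low regret forces excitation [7], and Ben Yahmed et al. [6] showed that optimism explores even when its confidence set is invalid. The latter work is the closest precedent for Theorem 10. Here the Riccati equation takes the place of curvature.

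Section 2 fixes notation and recalls standard facts. Section 3 describes the attack and proves the lower bound. Section 4 proves the upper bound. Section 5 gives an example in which a small radius is costly.

## 2 A review of LQ adaptive control

The plant and the cost are
$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1},\qquad x_0=0,\qquad c_t=x_t^TQx_t+u_t^TRu_t, \tag{1}$$
with known $Q,R\succ0$. Write $\Theta=(A\ \ B)\in\mathbb R^{n\times(n+m)}$ and $z_t=(x_t^T\ u_t^T)^T$. Let $P=P(\Theta)$ be the stabilizing solution of the Riccati equation, and set
$$K(\Theta)=-(R+B^TPB)^{-1}B^TPA,\qquad H(\Theta)=\begin{pmatrix}I\\K(\Theta)\end{pmatrix},\qquad J(\Theta)=\operatorname{Tr}P.$$
The optimal closed loop is $F=\Theta H(\Theta)$. A star marks values at $\Theta_*$. The regret is $R_T=\sum_{t<T}(\mathbb Ec_t-J_*)$.

**Assumption 1.** $\Theta_*$ lies in a known compact convex set $S$. Each $\Theta\in S$ is controllable, has $A$ invertible, and satisfies $\|\Theta H(\Theta)\|_{\rm op}\le\rho$ for a fixed $\rho\in(0,1)$.

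**Assumption 2.** $\omega_{t+1}\sim\mathcal N(0,I_n)$ is independent of $\mathcal F_t$, the history up to and including the choice of $u_t$.

The contraction condition is also used in [1,2]. It does not require the gain of one model to stabilize another. The matrix $A$ is invertible for every sampled finite-dimensional continuous-time plant. The maps $P$ and $K$ are smooth near stabilizable pairs (see [4]), so they are Lipschitz on $S$.

Unmarked norms are Euclidean or Frobenius. We put $\langle M,M'\rangle=\operatorname{Tr}(MM'^T)$ and $\|M\|_V^2=\langle MV,M\rangle$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $S,Q,R$, on a fixed regularizer $\lambda>0$, and, in Section 3, on $\Theta_*$. The symbols $\lesssim_{\log}$ and $\tilde O$ also allow a fixed power of $\log T$.

**Lemma 1** ([3], Theorem 1 and Lemma 11). *Let $(z_t)$ be any adapted sequence of vectors, and let $V_t=\lambda I+\sum_{s<t}z_sz_s^T$. Then*
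$$\sum_{t<T}\min\{1,\|V_t^{-1/2}z_t\|^2\}\le2\log\det(V_T/\lambda). \tag{2}$$
*With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{s<t}\omega_{s+1}z_s^TV_t^{-1/2}\Big\|^2\le n\log\det(V_t/\lambda)+2n\log(n/\delta). \tag{3}$$

Given $\mathcal F_{t-1}$, the state $x_t$ is Gaussian with covariance $I$. Projecting it on a top right singular vector shows that every $\mathcal F_{t-1}$-measurable matrix $Y$ satisfies
$$\mathbb P\big(\|Yx_t\|\ge\tfrac12\|Y\|_{\rm op}\,\big|\,\mathcal F_{t-1}\big)\ge\tfrac12. \tag{4}$$

Regret is governed by the deviations $v_t=u_t-K_*x_t$.

**Lemma 2.** *If $u_t=K_tx_t$ with uniformly bounded gains, then*
$$\min\Big\{\frac T2,\ \lambda_{\min}(R)\,\mathbb E\sum_{t<T/2}\|v_t\|^2\Big\}-O(1)\ \le\ R_T\ \lesssim\ \mathbb E\sum_{t<T}\|v_t\|^2 .$$

*Proof.* Completing the square in the Riccati equation gives, for every $t$,
$$R_t=\sum_{s<t}\mathbb E\,v_s^T(R+B_*^TP_*B_*)v_s-\mathbb E\,x_t^TP_*x_t. \tag{5}$$
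This implies the upper bound.

Let $t$ be the last time below $T$ with $\mathbb Ec_t\le J_*+1$. It exists because the cost at time $0$ is zero. Then $\mathbb E\,x_t^TP_*x_t=O(1)$ and $R_T\ge R_t-J_*+(T-1-t)$. Apply (5), treating the cases $t\ge T/2$ and $t<T/2$ separately. ∎

## 3 Database Attacks and Unavoidable Degradation

In a **$(\Lambda,N)$-attack**, the stored state $x_s$, $s\ge1$, is replaced at time $s+1$ by $\bar x_s=x_s+\eta_s$. We require $\|\eta_s\|\le\Lambda$, with at most $N$ of the $\eta_s$ nonzero. As in [1], the attacker may know the plant, and its strategy is unrestricted. In particular it may read $x_{s+1}$, which is in the database by then. Put
$$\Gamma=N\Lambda(1+\Lambda),\qquad \zeta_s=\begin{pmatrix}\eta_s\\0\end{pmatrix},\qquad \bar z_s=z_s+\zeta_s,\qquad \bar V_t=\lambda I+\sum_{s<t}\bar z_s\bar z_s^T,$$
with $\eta_0=0$. We keep $V_t$ for the Gram matrix of the true $z_s$.

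The ridge estimate $\hat\Theta_t$ regresses $\bar x_1,\dots,\bar x_{t-1},x_t$ on $\bar z_0,\dots,\bar z_{t-1}$. Let $\Theta_t^\circ$ be its projection onto $S$ in the norm $\|\cdot\|_{\bar V_t}$.

An **optimistic controller** updates at $t=0$, and whenever $\det\bar V_t$ exceeds twice its value at the previous update. An update has three steps.

1. Choose a radius $\beta_t\ge1$ and a center $\Theta_t^c\in\{\hat\Theta_t,\Theta_t^\circ\}$ such that the ellipsoid
$$C_t=\{\Theta:\|\Theta-\Theta_t^c\|_{\bar V_t}^2\le\beta_t\}$$
meets $S$.
2. Choose $\tilde\Theta_t\in C_t\cap S$ with $J(\tilde\Theta_t)\le\min_{C_t\cap S}J+\epsilon_t$, where $\epsilon_t=\max\{t,1\}^{-1/2}$.
3. Apply the feedback gain $K_t=K(\tilde\Theta_t)$ to the true state until the next update.

All choices may be arbitrary $\mathcal F_t$-measurable ones, and may depend on $\Theta_*$. The controller is **projected** if it always uses $\Theta_t^\circ$. The algorithms of [1,2] use $\hat\Theta_t$ and are undefined when $C_t\cap S=\emptyset$. We complete them by using $\Theta^\circ_t$ at such times.

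Let $\tau(t)$ be the last update time not after $t$. The matrices $\bar V_t$ increase, so the update rule gives
$$\bar V_t\preceq2\bar V_{\tau(t)}. \tag{6}$$
The normal equations read
$$(\hat\Theta_t-\Theta_*)\bar V_t=g_t:=\sum_{s<t}\omega_{s+1}z_s^T-\lambda\Theta_*+a_t, \tag{7}$$
where the attack contributes
$$a_t=\sum_{1\le s<t}\big(\omega_{s+1}\zeta_s^T-A_*\eta_s\bar z_s^T+\eta_s\bar z_{s-1}^T\big). \tag{8}$$
Since $S$ is convex and contains $\Theta_*$, the projection satisfies
$$\|\Theta_t^\circ-\Theta_*\|_{\bar V_t}^2\le\langle g_t,\Theta_t^\circ-\Theta_*\rangle. \tag{9}$$

Both of our bounds rest on the next lemma. Part (a) is a quantitative form of Polderman's observation [5]. Part (b) says that the gain of an optimistic model distinguishes it from every other candidate. The true plant does not appear in the statement.

**Lemma 3.** *Let $\Theta,\Theta'\in S$, $M=\Theta'-\Theta$ and $H=H(\Theta)$.*

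*(a) $\|M\|\lesssim\|K(\Theta')-K(\Theta)\|+\|MH\|$.*

*(b) If $J(\Theta)\le J(\Theta')+\epsilon$ with $\epsilon\ge0$, then $\|M\|^2\lesssim\|MH\|+\epsilon$.*

*Proof.* Primes mark values at $\Theta'$. The formula for $K$ says that $RK+B^TPF=0$. Hence $A=(I+BR^{-1}B^TP)F$, so $F$ is invertible. By compactness, $F^{-1}$ and $P^{-1}$ are bounded on $S$. Moreover,
$$P=\sum_{j\ge0}(F^T)^j(Q+K^TRK)F^j,\qquad B^T=-RKF^{-1}P^{-1},\qquad A=F-BK. \tag{10}$$
Thus $\|M\|\lesssim\|K'-K\|+\|F'-F\|$. Since $F'-F=MH+B'(K'-K)$, part (a) follows.

For (b) we may assume $\|MH\|\le(1-\rho)/2$, because $S$ is bounded. Let $J'(K)$ be the average cost of the gain $K$ on the plant $\Theta'$. It is the trace of the series in (10) with $F+MH$ in place of $F$. So $J'(K)\le J(\Theta)+O(\|MH\|)$.

On the other hand, the stationary state covariance of this closed loop is at least $I$. Identity (5) for the plant $\Theta'$ therefore gives
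$$J'(K)-J(\Theta')\ge\lambda_{\min}(R)\|K-K'\|^2.$$
Hence $\|K-K'\|^2\lesssim\|MH\|+\epsilon$, and (a) finishes the proof. ∎

### 3.1 Construction of the Attack

Controllability gives $B_*\ne0$, so $K_*\ne0$ by (10). Fix a unit vector $q$ with $\psi:=K_*q\ne0$. The formula for $K_*$ shows that $\varphi:=A_*q\ne0$. Define
$$\Delta=\varphi\psi^T(-K_*\ \ I).$$
Then $\Delta H_*=0$ and $\Delta z_s=\varphi\psi^Tv_s$. So $\Delta$ is a direction that the optimal feedback hides.

Call an even time $s\ge2$ *eligible* if
$$\varphi^T\omega_{s+1}\le-1,\qquad \|x_{s-1}\|+\|x_s\|+\|\omega_{s+1}\|\le L,\qquad \|v_{s-1}\|+\|v_s\|\le\nu,$$
where $L$ and $\nu$ are constants. **The attacker adds $\Lambda q$ to the stored states of the first $N$ eligible times.** It can check eligibility at time $s+1$.

**Lemma 4.** *There are positive constants $L,\nu,\gamma_0,\kappa_0,\kappa_1,T_0$ with the following property. Let $T\ge T_0$, $T^{-1/2}\le\gamma\le\gamma_0$, $N\le\kappa_0T$ and $\Gamma\le\gamma^2T$. For every optimistic controller there is an event $G$ with $\mathbb P(G)\ge1/2$ such that each run in $G$ satisfying*
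$$\sum_{t<T/2}\|v_t\|^2\le\gamma^2T \tag{11}$$
*has an update time $\tau\in[\kappa_1T,T/2)$ at which, for all $M$:*

*(i) $\|K_\tau-K_*\|\lesssim\gamma$;*

*(ii) $\|M\|_{\bar V_\tau}+\gamma\sqrt T\|M\|\asymp\sqrt T(\|MH_*\|+\gamma\|M\|)$;*

*(iii) $|\langle g_\tau-a_\tau,M\rangle|\lesssim\sqrt T(\|MH_*\|+\gamma\|M\|)$;*

*(iv) $\|a_\tau\|\lesssim\Gamma\lesssim\langle a_\tau,\Delta\rangle$.*

*Proof.* Let $x^0_0=0$ and $x^0_{t+1}=F_*x_t^0+\omega_{t+1}$. This process has stationary covariance $\Sigma\succeq I$. Put $\xi_s=z_s-H_*x_s^0$. The difference $x_t-x_t^0$ is driven by $B_*v_t$ through the contraction $F_*$, so
$$\sum_{s\le t}\|\xi_s\|^2\lesssim\sum_{s\le t}\|v_s\|^2 .$$
Let $\xi_s'=\xi_s\mathbf 1\{\sum_{j\le s}\|v_j\|^2\le\gamma^2T\}$. This sequence is adapted and has total energy $O(\gamma^2T)$ on every run. Finally, let $\pi_0=\mathbb P(\varphi^T\omega_1\le-1)>0$.

Let $G$ be the intersection of the following four events.

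- For all $t\ge t_0$, we have $\frac t2I\preceq\sum_{s<t}x_s^0x_s^{0T}\preceq2t\Sigma$ and $\sum_{s\le t}\|\omega_s\|^2\le2nt$, and at least $\pi_0t/4$ even times $s\in[2,t)$ have $\varphi^T\omega_{s+1}\le-1$.
- $\max_{t\le T}\|\sum_{s<t}\omega_{s+1}x_s^{0T}\|\lesssim\sqrt T$.
- $\max_{t\le T}\|\sum_{s<t}\omega_{s+1}\xi_s'^T\|\lesssim\gamma\sqrt T$.
- At least $T/10$ times $t\in[T/4,T/2)$ satisfy $\|(K_{t-1}-K_*)x_t\|\ge\frac12\|K_{t-1}-K_*\|_{\rm op}$.

With suitable constants, each has probability at least $7/8$. The first follows from the strong law of large numbers, for a large constant $t_0$. The next two follow from Doob's inequality. The last follows from (4) and Azuma's inequality.

Fix a run in $G$ that satisfies (11). We have $\bar z_s=H_*x_s^0+\xi_s+\zeta_s$ and $\max\{1,\Lambda^2N\}\le\gamma^2T$. The triangle inequality gives, for $t\le T/2$,
$$\Big|\,\|M\|_{\bar V_t}-\Big(\sum_{s<t}\|MH_*x_s^0\|^2\Big)^{1/2}\Big|\lesssim\gamma\sqrt T\|M\|. \tag{12}$$
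In particular $\|\bar V_t\|_{\rm op}\lesssim T$, so there are $O(\log T)$ updates before $T/2$. At least $T/20$ of the times in the fourth event are therefore not update times. By (11), one of them, say $t$, has $\|K_t-K_*\|\lesssim\gamma$. Take $\tau=\tau(t)$. This proves (i).

Apply (6) and (12) with $M=(I\ \ 0)$, for which $MH_*=I$. We get
$$\sqrt T\lesssim\sqrt{\max\{\tau,t_0\}}+\gamma\sqrt T.$$
For small $\gamma_0$ and large $T_0$, this gives $\tau\ge\kappa_1T$, with $\kappa_1$ independent of $L$ and $\nu$. Now (12) and the first event give (ii). Since $z_s=H_*x_s^0+\xi'_s$ for $s<\tau$, equation (7) and the two martingale bounds give (iii).

It remains to prove (iv). At least $\pi_0\kappa_1T/5$ even times below $\kappa_1T$ meet the first eligibility condition. Only $O(T/L^2)$ of them fail the second, and only $O(\gamma^2T/\nu^2)$ fail the third. Given $\nu$, take $L$ large and $\gamma_0$ small. Then at least $\kappa_0T$ eligible times precede $\tau$, where $\kappa_0=\pi_0\kappa_1/10$. So all $N$ alterations enter $a_\tau$.

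Each altered time $s$ contributes a term of norm $O(\Lambda+\Lambda^2)$ to (8). Time $s-1$ is not altered, and $\Delta\zeta_s=-\Lambda\|\psi\|^2\varphi$. The inner product of this term with $\Delta$ is therefore
$$-\Lambda\|\psi\|^2\varphi^T\omega_{s+1}+\Lambda^2\|\psi\|^2\|\varphi\|^2-\Lambda\|\varphi\|^2\psi^Tv_s+\Lambda(q^T\varphi)\psi^Tv_{s-1}.$$
Choose $\nu$, depending only on $\varphi$ and $\psi$, so that the last two terms total at most $\Lambda\|\psi\|^2/2$ in absolute value. The inner product is then at least a constant times $\Lambda+\Lambda^2$. Summing over the $N$ altered times proves (iv). ∎

### 3.2 A Lower Bound for Every Radius

With an unlimited radius the controller ignores its data and plays a fixed gain, which could happen to be $K_*$. We exclude this either by capping the radius or by a condition on $S$.

Call $S$ **thick** if there is $r>0$ such that every $\Theta\in S$ has a companion $\Theta'\in S$ with
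$$(\Theta'-\Theta)H_*=0,\qquad\|\Theta'-\Theta\|\ge r.$$
For example, $\{\Theta:\|(\Theta-\Theta_*)H_*\|\le r,\ \|B-B_*\|\le r\}$ is a thick convex neighborhood of $\Theta_*$. For small $r$ it satisfies Assumption 1, possibly with a slightly larger $\rho$.

**Lemma 5.** *Let $\Theta_*$ be an interior point of $S$. There is $c_0>0$ such that the following holds, after decreasing $\gamma_0$ and increasing $T_0$. At the time $\tau$ of Lemma 4, if $\beta_\tau\le c_0T$ or $S$ is thick, then*
$$\beta_\tau\lesssim\gamma^4T\qquad\text{and}\qquad\Gamma\lesssim\gamma^3T .$$

*Proof.* Drop the index $\tau$ except on $\beta_\tau$. Write $V=\bar V_\tau$ and $\sigma=\gamma+T^{-1/4}$. We may take $\sigma$ as small as we wish. By Lemma 3, property (i) and $\epsilon_\tau\lesssim T^{-1/2}$,
$$\|\tilde\Theta-\Theta_*\|\lesssim\gamma+\|(\tilde\Theta-\Theta_*)H_*\|, \tag{13}$$
$$\|\Theta-\tilde\Theta\|^2\lesssim\|(\Theta-\tilde\Theta)H_*\|+\sigma^2\qquad\text{for all }\Theta\in C\cap S. \tag{14}$$

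By (ii)–(iv), $\|V\|_{\rm op}\lesssim T$ and $\|g\|\lesssim\sqrt T+\Gamma\lesssim\sigma^2T$. Put $g'=(\Theta^c-\Theta_*)V$. If the center is $\hat\Theta$, then $g'=g$. Otherwise (9) gives $\|g'\|\lesssim\sqrt{T\|g\|}$. In both cases $\|g'\|\lesssim\sigma T$. We can write $C=\{\Theta:h(\Theta)\le b\}$, where
$$h(\Theta)=\|\Theta-\Theta_*\|_V^2-2\langle g',\Theta-\Theta_*\rangle,\qquad b=\beta_\tau-\|\Theta^c-\Theta_*\|_V^2\le\beta_\tau .$$

*Step 1: if $b\le c_0T$, then $C$ lies in the interior of $S$.* Each $\Theta\in C\cap S$ satisfies $\|\Theta-\Theta_*\|_V^2\lesssim(c_0+\sigma)T$. By (ii), $\|(\Theta-\Theta_*)H_*\|\lesssim\sqrt{c_0+\sigma}$. Then (13) and (14) give
$$\|\Theta-\Theta_*\|\lesssim(c_0+\sigma)^{1/4}.$$
Let $S$ contain the ball of radius $2r_0$ about $\Theta_*$. Fix $c_0$ so small that, for $\sigma\le c_0$, the set $C\cap S$ lies in the concentric ball of radius $r_0$. Since $C$ is connected and meets that ball, all of $C$ lies in it. In particular the center is interior to $S$, so $\Theta^c=\hat\Theta$.

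*Step 2: $b\le c_0T$.* This is immediate if $\beta_\tau\le c_0T$. Suppose instead that $S$ is thick and $b>c_0T$. Let $\Theta'$ be a companion of $\tilde\Theta$. By (ii), $\|\Theta'-\tilde\Theta\|_V\lesssim\gamma\sqrt T$. Hence
$$h(\Theta')\le h(\tilde\Theta)+O(\sigma T)\le(1+\theta)b,\qquad\text{with }0\le\theta=O(\sigma/c_0).$$
The function $h$ is convex and $h(\Theta_*)=0$. So $\Theta''=(\Theta'+\theta\Theta_*)/(1+\theta)$ lies in $C\cap S$. But $\|\Theta''-\tilde\Theta\|\ge r-O(\theta)$, while $\|(\Theta''-\tilde\Theta)H_*\|=O(\theta)$. For small $\sigma$ this contradicts (14).

*Step 3: the radius.* Let $d$ be the Euclidean diameter of $C$. By Steps 1 and 2, inequality (14) applies to all of $C$. Together with (ii) and $\beta_\tau\ge1$, it gives
$$d^2\lesssim\sqrt{\beta_\tau/T}+\gamma d+\gamma^2.$$
Also, $C$ contains the points $\hat\Theta\pm\sqrt{\beta_\tau}\,\Delta/\|\Delta\|_V$, and $\|\Delta\|_V\lesssim\gamma\sqrt T$ by (ii). Therefore
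$$\frac{\beta_\tau}{\gamma^2T}\lesssim d^2\lesssim\sqrt{\frac{\beta_\tau}T}+\gamma^2 .$$
Solving this inequality gives
$$1\le\beta_\tau\lesssim\gamma^4T,\qquad d\lesssim\gamma. \tag{15}$$

*Step 4: the attack.* Put $D=\hat\Theta-\Theta_*$ and $X=\|D\|_V$. By (13), (15) and (ii),
$$\|D\|\lesssim\gamma+\|DH_*\|\lesssim\gamma+X/\sqrt T.$$
By (7) and (ii)–(iv),
$$X^2=\langle g,D\rangle\lesssim X+(\gamma\sqrt T+\Gamma)(\gamma+X/\sqrt T).$$
Using (15) and $\Gamma\le\gamma^2T$, we obtain
$$1+X^2\lesssim1+\Gamma^2/T+\gamma^2\sqrt T+\gamma\Gamma\lesssim\gamma^4T+\gamma\Gamma.$$
Now test (7) against $\Delta$. By (iv), (iii) and the Cauchy–Schwarz inequality,
$$\Gamma\lesssim\langle a,\Delta\rangle\le\langle DV,\Delta\rangle+O(\gamma\sqrt T)\lesssim\gamma\sqrt T\,(1+X).$$
Thus $\Gamma^2\lesssim(\gamma^3T)^2+\gamma^3T\,\Gamma$, which gives $\Gamma\lesssim\gamma^3T$. ∎

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $\Theta_*$ be an interior point of $S$. There are $c,c_0,T_0>0$ with the following property. For all $T\ge T_0$, $N\le T$ and $\Lambda\ge0$ with $\Gamma\le T$, there is a $(\Lambda,N)$-attack such that, for every $\beta\in[1,T]$, every optimistic controller whose radii satisfy*
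$$\max\{1,\beta t/T\}\le\beta_t\le c_0T$$
*has regret*
$$R_T\ge c\big(\sqrt{\beta T}+\Gamma^{2/3}T^{1/3}\big).$$
*If $S$ is thick, the condition $\beta_t\le c_0T$ can be dropped.*

Taking $\beta=1$ imposes no lower limit beyond $\beta_t\ge1$.

*Proof.* Let $\alpha\le\min\{\gamma_0,1\}$ be a small constant. Run the attack of Section 3.1 with
$$\Lambda'=\alpha^2\Lambda,\qquad N'=\min\{N,\lfloor\kappa_0T\rfloor\}.$$
Its strength $\Gamma'$ satisfies $\frac12\kappa_0\alpha^4\Gamma\le\Gamma'\le\alpha^2T$. Put
$$\gamma=\max\big\{\alpha(\beta/T)^{1/4},\ (\alpha\Gamma'/T)^{1/3}\big\}.$$
For large $T$ we have $T^{-1/2}\le\gamma\le\alpha$ and $\Gamma'\le\gamma^3T/\alpha\le\gamma^2T$. So Lemmas 4 and 5 apply.

Suppose that a run in $G$ satisfied (11). Then $\kappa_1\beta\le\beta_\tau\lesssim\gamma^4T$ and $\Gamma'\lesssim\gamma^3T$, with constants independent of $\alpha$. Depending on which term defines $\gamma$, this says $1\lesssim\alpha^4$ or $1\lesssim\alpha$. Both are false for small $\alpha$.

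Hence $\sum_{t<T/2}\|v_t\|^2>\gamma^2T$ with probability at least $1/2$. Lemma 2 completes the proof. ∎

## 4 The Best Self-Correcting Radius

Throughout this section the controller is projected, the $(\Lambda,N)$-attack is arbitrary, and
$$T\ge3,\qquad\Gamma\le T,\qquad1\le\beta\le T,\qquad\beta\le\beta_t\le\beta\log T. \tag{16}$$
The plant may be any point of $S$. We never assume that $\Theta_*\in C_t$. Write
$$M_t=\Theta_*-\tilde\Theta_{\tau(t)},\qquad D_t=\Theta_t^\circ-\Theta_*,\qquad W=1+\max_{t\le T}\|\omega_t\|.$$
By (6) and $\Lambda^2N\le\Gamma$, every matrix $M$ satisfies
$$\|M\|_{V_t}\le\sqrt2\,\|M\|_{\bar V_{\tau(t)}}+\sqrt\Gamma\,\|M\|. \tag{17}$$
In particular, with $\tau=\tau(t)$,
$$\|M_t\|_{V_t}^2\lesssim\beta_\tau+\|D_\tau\|_{\bar V_\tau}^2+\Gamma. \tag{18}$$

### 4.1 Estimation Error in the Presence of an Attack

The gains played need not stabilize the plant. The following pathwise lemma, proved in the Appendix, deals with this.

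**Lemma 7.** *Suppose that $\mu\ge W^2$ and $\|M_t\|_{V_t}^2\le\mu$ for all $t<T$. Then $\max_{t<T}\|z_t\|^2\lesssim\mu$. Moreover, there are $y_t\ge0$ with*
$$\|z_t\|\lesssim W+y_t\quad(t<T),\qquad\sum_{t<T}y_t^2\lesssim\mu\log\det(V_T/\lambda).$$

We first derive a crude bound that holds on every run. We can write $g_\tau=\sum_{s<\tau}r_s\bar z_s^T-\lambda\Theta_*$, where $r_s$ is the residual of $\Theta_*$ on the stored data. These residuals satisfy $\sum\|r_s\|^2\lesssim TW^2$. By (9) and the Cauchy–Schwarz inequality, $\|D_\tau\|_{\bar V_\tau}^2\lesssim TW^2$. Then (18) and Lemma 7 give
$$\max_{t<T}\|z_t\|^2\lesssim_{\log}TW^2,\qquad \log\det(V_T/\lambda)+\#\{\text{updates}\}\lesssim\log(TW). \tag{19}$$

Let $E$ be the event that $W^2\lesssim\log T$ and that (3) holds with $\delta=T^{-4}$. For a suitable constant, $\mathbb P(E^c)\le2T^{-4}$.

**Lemma 8.** *On $E$ we have $\|z_t\|\lesssim W+y_t$ with $\sum_{t<T}y_t^2\lesssim_{\log}\beta+\Gamma$. Moreover, at every update time $\tau<T$,*
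$$\|D_\tau\|_{\bar V_\tau}^2\lesssim_{\log}\beta+\Gamma\|D_\tau\|. \tag{20}$$

*Proof.* Drop the index $\tau$. Combining (9), (7), (3), (19) and (17) gives
$$\|D\|_{\bar V}^2\lesssim_{\log}\|D\|_{\bar V}+(1+\sqrt\Gamma)\|D\|+|\langle a,D\rangle|. \tag{21}$$
By (8) and the Cauchy–Schwarz inequality,
$$|\langle a,D\rangle|\lesssim W\Lambda N\|D\|+\Lambda\sqrt N\|D\|_{\bar V}.$$
Since $\|D\|\lesssim1$, it follows that $\|D\|_{\bar V}^2\lesssim_{\log}1+\Gamma$. Now (18) and Lemma 7 give the first claim.

With this better state bound, (8) yields
$$\|a\|\lesssim\Lambda\sum_{s<\tau:\,\eta_s\ne0}(W+\Lambda+y_s+y_{s-1})\lesssim_{\log}\Gamma+\sqrt{\Gamma(\beta+\Gamma)}\lesssim\beta+\Gamma .$$
Substituting in (21) proves (20). ∎

### 4.2 Regret Analysis Without a Valid Confidence Set

The attack term in (20) carries the factor $\|D_\tau\|$. We show next that optimism makes this factor small. For $t\ge1$ put
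$$w_t=\|V_t^{-1/2}H(\tilde\Theta_{\tau(t-1)})\|_{\rm op}.$$

**Lemma 9.** *We have $\mathbb E\sum_{1\le t<T}w_t^2\lesssim\log T$. On $E$, every $t<T$ that is not an update time satisfies*
$$\|M_t\|^2\lesssim_{\log}\sqrt\beta\,w_t+(\Gamma+\Gamma^2/\beta)\,w_t^2 .$$

*Proof.* The matrix $Y_t=V_t^{-1/2}H(\tilde\Theta_{\tau(t-1)})$ is bounded and $\mathcal F_{t-1}$-measurable. By (4),
$$w_t^2\lesssim\mathbb E\big[\min\{1,\|Y_tx_t\|^2\}\,\big|\,\mathcal F_{t-1}\big].$$
Except at update times, $Y_tx_t=V_t^{-1/2}z_t$. So (2) and (19) give the first claim.

Now fix a run in $E$ and a time $t$ that is not an update time. Let $\tau=\tau(t)$ and
$$d=\max\{\|\Theta-\tilde\Theta_\tau\|:\Theta\in C_\tau\cap S\}.$$
Let $M=\Theta-\tilde\Theta_\tau$ attain this maximum. Lemma 3(b) and (17) give
$$d^2\lesssim w_t\|M\|_{V_t}+\epsilon_\tau\lesssim_{\log}w_t(\sqrt\beta+\sqrt\Gamma\,d)+\epsilon_\tau .$$

To bound $\epsilon_\tau$, note that $w_t^2\|V_t\|_{\rm op}\ge1$. By (17) and Lemma 8, $\|V_t\|_{\rm op}\lesssim_{\log}\tau+\beta+\Gamma$. So one of $w_t^2\tau$, $w_t^2\beta$, $w_t^2\Gamma$ is $\gtrsim_{\log}1$. In each case $\epsilon_\tau\lesssim_{\log}\sqrt\beta\,w_t+\Gamma w_t^2$. Therefore
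$$d^2\lesssim_{\log}\sqrt\beta\,w_t+\Gamma w_t^2. \tag{22}$$

Next put $D=D_\tau$ and $\theta=\min\{1,\sqrt\beta/\|D\|_{\bar V_\tau}\}$. The segment from $\Theta_\tau^\circ$ to $\Theta_*$ lies in $S$. Hence $\Theta_\tau^\circ$ and $\Theta_\tau^\circ-\theta D$ both lie in $C_\tau\cap S$, and $\theta\|D\|\le2d$. So either $\|D\|\le2d$ or, by (20),
$$\beta\|D\|^2\le4d^2\|D\|_{\bar V_\tau}^2\lesssim_{\log}d^2(\beta+\Gamma\|D\|).$$
In both cases $\|D\|\lesssim_{\log}d+\Gamma d^2/\beta$. With $\chi=\Gamma w_t/\sqrt\beta$, inequality (22) now gives
$$\|M_t\|\le d+\|D\|\lesssim_{\log}d+\chi+\chi^2.$$
Since $\|M_t\|\lesssim1$, the term $\chi^2$ can be dropped. Squaring and using (22) again finishes the proof. ∎

**Theorem 10.** *Let Assumptions 1 and 2 and condition (16) hold. For every $\Theta_*\in S$ and every $(\Lambda,N)$-attack, a projected optimistic controller has regret*
$$R_T=\tilde O\big(\sqrt{\beta T}+\Gamma^2/\beta\big).$$

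*Proof.* Since $K$ is Lipschitz, $\|v_t\|\lesssim\|M_t\|\,\|x_t\|$. On $E$, Lemma 8 then gives $\|v_t\|^2\lesssim_{\log}\|M_t\|^2+y_t^2$. There are $O(\log T)$ update times on $E$, and $\|M_t\|\lesssim1$ at each of them. Lemmas 8 and 9 and the Cauchy–Schwarz inequality yield
$$\mathbb E\Big[\mathbf 1_E\sum_{t<T}\|v_t\|^2\Big]\lesssim_{\log}\beta+\Gamma+\sqrt{\beta T}+\Gamma^2/\beta .$$
By (19), the contribution of $E^c$ is $\lesssim_{\log}T^2(\mathbb EW^4)^{1/2}\,\mathbb P(E^c)^{1/2}\lesssim_{\log}1$. Finally, $\Gamma\le\beta+\Gamma^2/\beta$ and $\beta\le\sqrt{\beta T}$. Lemma 2 gives the result. ∎

Balancing the two terms and comparing with Theorem 6 gives the main conclusion.

**Corollary 11.** *Let Assumptions 1 and 2 hold, let $\Theta_*$ be interior to $S$, let $T$ be large, and let $N,\Gamma\le T$. Among optimistic controllers with radii at most $c_0T$, or with arbitrary radii if $S$ is thick, the smallest worst-case regret over $(\Lambda,N)$-attacks is*
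$$\sqrt T+\Gamma^{2/3}T^{1/3}$$
*up to constant and logarithmic factors. It is attained by the projected controller with radius $\max\{1,(\Gamma^4/T)^{1/3}\}$.*

In particular, attacks with $\Gamma\le T^{1/4}$ call for no enlargement at all. With projection, the usual radius of order $\log T$ keeps regret $\tilde O(\sqrt T)$ against them, without knowledge of $\Lambda$ or $N$.

We turn to the radius proposed in [1]. With confidence parameter $1/T$ and attack budget $N$, it is of order $\log T+\Lambda^2N$.

**Corollary 12.** *Let Assumptions 1 and 2 hold, let $\Theta_*$ be interior to $S$, and let $T$ be large. Suppose that $1\le N\le T$ and $\Lambda^2N\le c_1T$, for a small constant $c_1$. Consider an optimistic controller with $\beta_t\asymp\log T+\Lambda^2N$.*

*(a) If no attack occurs, $R_T\gtrsim\Lambda\sqrt{NT}$. This is linear in $T$ when $N=T$ and $\Lambda$ is a small constant.*

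*(b) If the controller is projected and $\Lambda\ge1$, its worst-case regret is $\Lambda\sqrt{NT}$ up to constant and logarithmic factors.*

*(c) If $N=T$ and $\Lambda=T^{-1/2}$, some $(\Lambda,N)$-attack gives $R_T\gtrsim T^{2/3}$.*

*Proof.* For (a), apply Theorem 6 with the zero attack and $\beta\asymp\log T+\Lambda^2N$. For (b), we have $\Gamma\le2\Lambda^2N$, so $\Gamma^2/\beta\lesssim\Lambda^2N\le\Lambda\sqrt{NT}$. Theorem 10 then matches (a). For (c), apply Theorem 6 with $\Gamma\ge\sqrt T$. ∎

Part (b) shows that, for $\Lambda\ge1$ and with projection, the correct exponent is $p=1$ in every dimension.

Part (c) shows that the bound of [1] cannot hold uniformly in $\Lambda$ for all the attackers that its model allows. The proof in [1] applies (3) to the corrupted regressors, which requires $\bar z_s$ to be $\mathcal F_s$-measurable. A database attacker, however, alters $x_s$ only after $x_{s+1}$ has been stored. Part (c) makes no claim about attackers that must fix $\eta_s$ before seeing $x_{s+1}$.

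## 5 An Example

Theorem 6 shows that the term $\sqrt{\beta T}$ in Theorem 10 is necessary. We now show that $\Gamma^2/\beta$ is necessary as well. Take $n=m=1$, $Q=\frac12$, $R=1$, and
$$\Theta_\theta=(1\ \ 1)+\theta\Delta,\qquad\Delta=(\tfrac12\ \ 1),\qquad S=\{\Theta_\theta:0\le\theta\le\bar\theta\}.$$
At $\theta=0$ the Riccati equation gives $P=1$, $K=-\frac12$, $dP/d\theta=0$ and $dK/d\theta=-\frac14$. For a small constant $\bar\theta$, therefore, Assumption 1 holds, and
$$|\Theta_\theta H(\Theta_{\theta'})|\le\tfrac34,\qquad \tfrac18|\theta-\theta'|\le|K(\Theta_\theta)-K(\Theta_{\theta'})|\le|\theta-\theta'|$$
on $S$. The attacker adds $1$ to the stored states $x_2,x_4,\dots,x_{2N}$. Thus $\Lambda=1$ and $\Gamma=2N$.

**Theorem 13.** *Let $\bar\theta$ be a small enough constant, let $T$ be large, and put $\ell=\log T$. Suppose that $\beta\ge1$ and*
$$\ell^5\sqrt{\beta T}\le N^2/\beta\le T.$$
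*Then there is a plant in $S$ on which this attack gives every projected optimistic controller with constant radius $\beta$ the regret*
$$R_T\gtrsim N^2/(\beta\ell^4).$$

*Proof.* The hypothesis implies $T^{1/4}\le N\le\sqrt{\beta T}\le T/\ell^5$. Take the plant with parameter
$$\theta_*=N/(\ell^2\sqrt{\beta T})\le\ell^{-2}.$$
Write $\tilde\theta_t$ for the parameter in use at time $t$, and put $e_t=\|\Delta\|_{\bar V_t}^2$. Since $\Delta z_t=(K_t+\frac12)x_t$, we have $|\Delta z_t|\asymp\tilde\theta_t|x_t|$. Also, $|x_t|\le4W$.

With probability at least $1/2$, all of the following hold.

- $W^2\lesssim\ell$, $\ \sum_{s\le2N}|\omega_s|\le2N$, and $|\sum_{j=1}^N\omega_{2j+1}|\le N/8$.
- $|\sum_{s<t}\omega_{s+1}\Delta z_s|^2\lesssim\ell\,(1+\sum_{s<t}(\Delta z_s)^2)$ for all $t\le T$. This is (3) for the scalar regressors $\Delta z_s$.
- The sums of $x_t^2$ over $[T/8,T/5]$ and over $[T/4,T/2)$ are both $\gtrsim T$. This follows from (4) and Azuma's inequality.

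Fix such a run.

*The attack holds the center at $\Theta_0$.* We have $\sum_{s\le2N}|x_s|\le8N$. For $t>2N$ and small $\bar\theta$, equation (8) gives
$$\langle a_t,\Delta\rangle=\sum_{s=2,4,\dots,2N}\Big(\tfrac12\omega_{s+1}-A_*(\Delta z_s+\tfrac12)+\Delta z_{s-1}\Big)\le\frac N{16}-\frac N2+O(\bar\theta N)\le-\frac N4 .$$
By (7), the parameter of $\Theta_t^\circ$ is $\theta_*+\langle g_t,\Delta\rangle/e_t$, clipped to $[0,\bar\theta]$.

Let $\kappa$ be any constant, and suppose that $t>2N$ and $e_t\le\kappa\ell\sqrt{\beta T}$. Since $\sum_{s<t}(\Delta z_s)^2\le2e_t+N$, we get
$$|\langle g_t-a_t,\Delta\rangle|=O(\ell(\beta T)^{1/4})=o(N),\qquad \theta_*e_t\le\kappa N/\ell=o(N).$$
Hence, for large $T$,
$$t>2N\ \text{ and }\ e_t\le\kappa\ell\sqrt{\beta T}\quad\Longrightarrow\quad\Theta_t^\circ=\Theta_0. \tag{23}$$

*The controller explores too slowly to free it.* Let $\tau_1$ be the first update after time $2N$. For $t<\tau_1$, inequality (6) gives $\operatorname{Tr}\bar V_t\le2\operatorname{Tr}\bar V_{2N}\lesssim N\ell=o(T)$. It follows that $\tau_1\le T/4$ and $e_{\tau_1}\lesssim N\ell$.

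Let $t\ge\tau_1$, and suppose that the center chosen at $\tau(t)$ is $\Theta_0$. Then
$$\tilde\theta_t^2e_t\le2\beta,\qquad e_{t+1}-e_t\asymp\tilde\theta_t^2x_t^2. \tag{24}$$
Consequently $e_{t+1}^2-e_t^2\lesssim\beta\ell^2$. As long as the centers stay at $\Theta_0$, we therefore have $e_t\le\kappa\ell\sqrt{\beta T}$ for a constant $\kappa$. By (23) and induction on the updates, they stay there for all $t\in[\tau_1,T)$.

*The regret.* Call $t\in[\tau_1,T)$ *high* if $\tilde\theta_t\ge\theta_*/2$. By (24), a high time has $e_t\le8\beta/\theta_*^2$ and $e_{t+1}-e_t\gtrsim\theta_*^2x_t^2$. Sum these increments, treating the last high time separately. This gives
$$\sum_{t\text{ high}}x_t^2\lesssim\beta/\theta_*^4+\ell\le T/\ell^2+\ell=o(T).$$
At every other time in $[T/4,T/2)$ we have $|v_t|\gtrsim\theta_*|x_t|$. Hence
$$\sum_{t<T/2}v_t^2\gtrsim\theta_*^2T=N^2/(\beta\ell^4),$$
and Lemma 2 applies. ∎

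For the usual radius $\beta\asymp\log T$, about $\sqrt T$ unit alterations thus cause regret $\Omega(T/\log^5T)$ in this example. The radius of Corollary 11 limits the damage of the same attack to $\tilde O(T^{2/3})$.

## 6 Conclusion

Under Assumptions 1 and 2, and with the provisos of Corollary 11, the best regret obtainable by resizing the confidence ellipsoid is $\sqrt T+\Gamma^{2/3}T^{1/3}$, up to logarithms. The upper bound does not need the ellipsoid to contain the plant. It uses the radius as a control on the amount of excitation.

Beating this rate requires a change to some other part of the algorithm, such as the weighting of the data or the way they are stored. Our analysis does not cover singular state matrices or nonconvex parameter sets. The upper bound also does not cover attackers who rewrite old entries at later times.

## Appendix

We prove Lemma 7. The idea of isolating a bounded number of badly predicted steps comes from [2] and is also used in [1]. We count these steps with determinants, which gives a bound on $\|z_t\|^2$ that is linear in $\mu$.

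*Proof of Lemma 7.* Let $\tilde F_t$ be the optimal closed loop of the model in use at time $t$. Then
$$x_{t+1}=\tilde F_tx_t+M_tz_t+\omega_{t+1},\qquad\|\tilde F_t\|_{\rm op}\le\rho. \tag{25}$$
Put $Z=\max_{t<T}\|z_t\|$, and let $\alpha$ be a small constant. If $\alpha^4Z^2\le\mu$, the first claim holds. Suppose otherwise.

Call $t<T$ *exceptional* if $\|M_tz_t\|>\alpha Z$. List the exceptional times as $t_1<t_2<\cdots$, and set
$$U_j=\alpha^4Z^2I+\sum_{i<j}z_{t_i}z_{t_i}^T.$$
Since $S$ is bounded,
$$\|M_{t_j}\|_{U_j}^2\le\alpha^4Z^2\|M_{t_j}\|^2+\mu\lesssim\alpha^4Z^2.$$
By the Cauchy–Schwarz inequality,
$$\frac{\det U_{j+1}}{\det U_j}=1+\|U_j^{-1/2}z_{t_j}\|^2\ge\frac{\|M_{t_j}z_{t_j}\|^2}{\|M_{t_j}\|_{U_j}^2}\gtrsim\alpha^{-2}.$$
Suppose that there were $k=2(n+m)+1$ exceptional times. Then
$$\alpha^{-2k}\lesssim\frac{\det U_{k+1}}{\det U_1}\le(1+k\alpha^{-4})^{n+m},$$
which fails for small $\alpha$. So there are at most $2(n+m)$ of them.

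At an exceptional time, $\|x_{t+1}\|\le\kappa\|x_t\|+W$ for a constant $\kappa\ge1$. At any other time, (25) gives $\|x_{t+1}\|\le\rho\|x_t\|+\alpha Z+W$. Iterating, and using $\|z_t\|\lesssim\|x_t\|$, we get
$$Z\lesssim\Big(\frac\kappa\rho\Big)^{2(n+m)}\frac{\alpha Z+W}{1-\rho}.$$
For small $\alpha$ this gives $Z\lesssim W\le\sqrt\mu$, which proves the first claim.

For the second claim put $y_t=\sum_{s<t}\rho^{t-1-s}\|M_sz_s\|$. By (25), $\|x_t\|\le W/(1-\rho)+y_t$. Young's inequality for convolutions gives $\sum_{t<T}y_t^2\lesssim\sum_{s<T}\|M_sz_s\|^2$. Finally,
$$\|M_sz_s\|^2\lesssim\min\{Z^2,\ \mu\|V_s^{-1/2}z_s\|^2\}\lesssim\mu\min\{1,\|V_s^{-1/2}z_s\|^2\},$$
and (2) completes the proof. ∎
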